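# How Many Samples Does the Categorical Loss Need? Optimal Stationarity Rates in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical distributional reinforcement learning fits a softmax model to a histogram of returns. Sun, Jiang and Kong bounded the number of samples needed to reach a $\tau$-stationary point of this fitting problem. Their bounds are $O(\tau^{-4})$ for classical targets and $O(\tau^{-2})$, down to an error floor, for distributional targets. We determine the optimal number. Suppose that the features have norm at most $l$, a minimizer lies within distance $B$, and the gradient variance at that minimizer is $\sigma_*^2$. Then a single pass over $O(l^2B/\tau+\sigma_*^2/\tau^2)$ samples suffices, for any number of bins. For small $\tau$, we prove a matching lower bound for all estimators, and we identify the exact asymptotic constant. Consequently, single-bin targets need $\Theta(\tau^{-2})$ samples, whereas realizable distributional targets need $\Theta(\tau^{-1})$. The upper bound holds for every stochastic equation that is cocoercive in expectation, where it removes the logarithmic factors from the best previous bounds.

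## 1 Introduction

Distributional reinforcement learning (RL) models the law of the return, while classical RL models its mean [2]. In the categorical version, each phase of training freezes a target histogram and fits a softmax model to it. Comparing the cost of this fit for a full histogram and for a single bin measures what the return distribution contributes to optimization.

Sun, Jiang and Kong [1] made this comparison for stochastic gradient descent (SGD). With $k$ bins, single-bin objective $G$ and gradient variance $\sigma^2$, their Theorem 2 gives $O(kl^2G(\theta_0)\sigma^2/\tau^4)$ samples for classical RL when $\tau$ is small. For distributional RL it states $O(\tau^{-2})$ samples, with an accuracy floor that depends on the approximation error. Both are upper bounds, so they do not show that either problem is harder than the other. General results on making gradients small improve the classical bound, but they lose either logarithmic factors or a power of the initial distance (Table 1).

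In this paper, we close these gaps. Our contributions are the following.

- **An optimal upper bound.** We prove the sample complexity $O(l^2B/\tau+\sigma_*^2/\tau^2)$ for the last iterate of a single-loop method that needs to know only $l$. The leading constant on the statistical error can be made arbitrarily close to one.
- **Faster rates for both kinds of target.** The classical bound improves to $O(l^2G(\theta_0)/\tau^2)$, with no floor, no variance assumption and no need for a minimizer. The distributional bound improves to $O(l^2B/\tau)$ when the return distribution is well approximated.
- **Matching lower bounds.** Both terms of the upper bound are necessary within the softmax model. This proves a separation between distributional and single-bin targets that no algorithm can remove.

## 2 Related Work

**Benefits of distributional targets.** Imani and White [3] studied the gradients of the histogram loss, and [4] introduced the decomposition of the target used in [1]. Wang et al. [5] proved small-loss bounds for distributional RL. Ghosh et al. [6] contrasted soft and sampled labels in logistic regression for rotation-invariant algorithms. We keep the stationarity criterion of [1], and our lower bounds cover all estimators.

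**Making the gradient small.** Recursive regularization [7, 8, 9] gives $\tau^{-2}$ rates up to logarithms. Table 1 lists the strongest bounds we know. The closest is that of Yoon and Loizou [10], who assume the cocoercivity condition (2) below and list the removal of logarithms as future work. Yang et al. [11] also obtain a squared logarithm, without variance reduction. Theorem 1 removes the logarithms under (2) and needs a variance bound at only one point.

| Result | Order of the number of samples |
|---|---|
| Foster et al. [8] | $(\bar\sigma^2/\tau^2)\log^3(LB/\tau)$ |
| Ji, Lan and Zhu [12] | $(LB/\tau+\sigma_*^2/\tau^2)\log^3(LB/\tau)$, up to $\log\log$ factors |
| Yoon and Loizou [10] | $LB/\tau+(\bar\sigma^2/\tau^2)\log^2(LB/\tau)$ |
| Lee and Kim [13] | $(L^2B^2+\bar\sigma^2)/\tau^2$ |
| **Theorem 1** | $LB/\tau+\sigma_*^2/\tau^2$ |

*Table 1: Bounds specialized to the categorical loss. Here $L=l^2/2$, $\bar\sigma^2$ bounds the gradient variance everywhere, and $\sigma_*^2$ bounds it at a minimizer. The results of [8, 12, 13] also apply without (2).*

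**Anchoring and variance reduction.** Our iteration combines Halpern's anchor [15] with the STORM estimator [16]. This combination appears in [13, 14], and other variance-reduced Halpern methods appear in [17, 18]. Charging the error of a recursive estimator to the decrease produced by cocoercivity is an idea from SARAH [19]. ROOT-SGD and its refinement [20] attain the optimal statistical term under strong convexity. Our contribution is a constant-step schedule and an analysis that make both terms optimal at once, without strong convexity. Lee and Kim [13] show that this is impossible for monotone problems whose noise is only mean-square Lipschitz, so some structure such as (2) is needed.

## 3 Preliminary Knowledge

**Neural Fitted Z-Iteration.** We use the framework of [1]. Each phase of Neural Fitted Z-Iteration (Neural FZI) fixes the target network and the replay distribution. The learner then receives independent, identically distributed samples $z=(x,q)$. Here $x$ is the feature vector of a state-action pair, of any finite dimension, with $\|x\|\le l$. The target $q$ is a probability vector over $k\ge2$ bins.

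**Classical and Distributional Targets.** Distributional RL uses the target return histogram, $q=p$. As in [1], classical RL is represented by $q=p_E$, the point mass on the bin that contains the mean of $p$. The two are linked by the decomposition [4]
$$p=(1-\epsilon)p_E+\epsilon\mu, \tag{1}$$
where $\mu$ is a probability vector and $\epsilon\in[0,1]$ is a constant.

**Notation.** Norms are Euclidean. For a random vector we write $\|Y\|_{\mathbb E}=(\mathbb E\|Y\|^2)^{1/2}$. In formal statements, $O(\cdot)$ hides only absolute constants and rounding up to a positive integer.

## 4 Optimization Analysis

Section 4.1 records the properties of the loss, and Section 4.2 gives the convergence bound. Section 4.3 applies it to the two kinds of target. Section 4.4 shows that the resulting rates are optimal.

### 4.1 The Categorical Loss within Neural FZI

Let $f^\theta_i(x)=\exp(x^\top\theta_i)/\sum_j\exp(x^\top\theta_j)$. The loss and its gradient are
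$$\mathcal L_\theta(z)=\sum_{i=1}^k q_i\log\frac{q_i}{f_i^\theta(x)}\ge0,\qquad g(\theta;z)=(f^\theta(x)-q)\otimes x .$$
Define
$$F(\theta)=\mathbb E\,\mathcal L_\theta(z),\qquad \sigma^2(\theta)=\mathbb E\|g(\theta;z)-\nabla F(\theta)\|^2 .$$
We write $G$ for $F$ when $q=p_E$, and $G_p$ when $q=p$. For every target, $F(0)\le\log k$.

**Proposition 1** (Properties of the Loss). *Let $L=l^2/2$. Each $\mathcal L_\theta(z)$ is convex and $L$-smooth in $\theta$, and $\|g(\theta;z)\|^2\le l^2\min\{2,\mathcal L_\theta(z)\}$. Moreover, for all $\theta,\theta'$,*
$$\mathbb E\|g(\theta;z)-g(\theta';z)\|^2\le L\langle\nabla F(\theta)-\nabla F(\theta'),\theta-\theta'\rangle. \tag{2}$$

These facts are standard, and the smoothness constant goes back to Böhning [21]. We include the proof in Appendix A because [1] works with the larger constant $kl^2$.

**Definition 1** ($\tau$-Stationary Point). A random parameter $\hat\theta$ is $\tau$-stationary for $F$ if $\|\nabla F(\hat\theta)\|_{\mathbb E}\le\tau$.

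### 4.2 Convergence Analysis under Anchored Variance Reduction

**The Iteration.** Fix $\delta\in(0,1/10]$ and set
$$s_t=t+\frac4{\delta^2},\qquad \lambda=\frac{\delta^2}{L},\qquad \alpha_t=\frac{1+\delta}{s_t},\qquad \rho_t=\frac{L}{\delta^4s_t}.$$
Starting from $\theta_0$ and $v_0=0$, draw one fresh sample per step and update
$$
\begin{aligned}
\theta_{t+1}&=\theta_t-\lambda\big(v_t+\rho_t(\theta_t-\theta_0)\big),\\
v_{t+1}&=g(\theta_{t+1};z_{t+1})+(1-\alpha_t)\big(v_t-g(\theta_t;z_{t+1})\big).
\end{aligned}\tag{3}
$$
Each step costs two gradient evaluations. The schedule does not depend on the horizon, the noise level or the distance to a solution.

**Theorem 1** (Last-Iterate Gradient Bound). *For every parameter $u$ and every $T\ge1$, iteration (3) satisfies*
$$\|\nabla F(\theta_T)-\nabla F(u)\|_{\mathbb E}\le(1+5\delta)\frac{\sigma(u)}{\sqrt T}+\frac52\left(\|\nabla F(u)\|+\frac{L\|\theta_0-u\|}{\delta^4\,T}\right). \tag{4}$$
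*The same holds for any square-integrable random operator $g$ that satisfies (2), with $\nabla F$ replaced by $\mathbb E\,g(\cdot\,;z)$.*

The proof is in Appendix B.

**Interpretation of Theorem 1.** When $u$ is a minimizer within distance $B$, the bound is $(1+5\delta)\sigma(u)/\sqrt T+O(\delta^{-4}LB/T)$. The freedom to choose other points $u$ lets us handle biased targets and objectives without a minimizer.

The proof rests on one cancellation. A step from $\theta_t$ to $\theta_{t+1}$ adds error to $v_t$ in proportion to the squared change in the sample gradient. By (2), the same quantity is subtracted from the squared length of the next update direction. A weighted sum of the two therefore pays nothing for the movement of the iterates.

### 4.3 Acceleration Effect of Distributional RL

**Measuring the Approximation Error.** When $G$ has a minimizer $\theta^*$, define $\sigma$ and $\kappa$ by
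$$\sigma^2=\mathbb E\|g(\theta^*;x,p_E)\|^2,\qquad \kappa\sigma^2=\mathbb E\|g(\theta^*;x,\mu)\|^2 .$$
These are the quantities of [1], evaluated only at $\theta^*$.

**Proposition 2** (Bias and Variance of Distributional Targets). *The vector $b=\nabla G_p(\theta)-\nabla G(\theta)$ does not depend on $\theta$. If $G$ has a minimizer $\theta^*$, then*
$$\|b\|\le\epsilon\sigma\sqrt\kappa,\qquad \|g(\theta^*;x,p)\|_{\mathbb E}\le(1-\epsilon+\epsilon\sqrt\kappa)\,\sigma .$$

The proof is in Appendix C. We can now state the improved sample complexities.

**Theorem 2** (Sample Complexity and Acceleration). *Run (3) with $\delta=1/10$, and let $\tau>0$.*

*(1) (**Classical RL**) With targets $p_E$, the iterate $\theta_T$ is $\tau$-stationary for $G$ after*
$$T=O\!\left(\frac{l^2G(\theta_0)}{\tau^2}\right)$$
*samples. If $G$ has a minimizer within distance $B$ of $\theta_0$, then $T=O(l^2B/\tau+\sigma^2/\tau^2)$ also suffices.*

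*(2) (**Distributional RL**) Suppose that $G_p$ has a minimizer $\theta_p$ within distance $B$ of $\theta_0$, and let $\chi^2=\mathbb E\|p-f^{\theta_p}(x)\|^2$. With targets $p$, the iterate $\theta_T$ is $\tau$-stationary for $G_p$ after*
$$T=O\!\left(\frac{l^2B}{\tau}+\frac{l^2\chi^2}{\tau^2}\right)$$
*samples. Whether or not a minimizer exists, $T=O(l^2G_p(\theta_0)/\tau^2)$ suffices.*

*(3) (**Distributional RL on the classical objective**) Suppose that $G$ has a minimizer within distance $B$ of $\theta_0$, and that $\epsilon=1/(1+\kappa)$ as in [1]. With targets $p$, the iterate $\theta_T$ is $\max\{\tau,9\sigma\sqrt\kappa\}$-stationary for $G$ after $T=O(l^2B/\tau)$ samples.*

The proof is in Appendix D.

**Interpretation of Theorem 2.** Part (1) attains for classical RL the rate that [1] states for distributional RL, with no floor and no factor $k$. Since $p_E$ can be computed from $p$, a distributional learner can obtain this guarantee for every $\kappa$. Parts (2) and (3) give a further acceleration, from $\tau^{-2}$ to $\tau^{-1}$. In part (2) it occurs whenever $\chi^2\le B\tau$.

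**Remark: The Size of the Floor.** The floor stated in [1] is $2\sigma\kappa$. Its derivation evaluates $(1-\epsilon)^2+\epsilon^2\kappa$ as $2\kappa^2/(1+\kappa)^2$, whereas the value at $\epsilon=1/(1+\kappa)$ is $\kappa/(1+\kappa)$. The square root in part (3) is unavoidable for a method that converges on $G_p$.

To see this, take $k=2$, $x=1$ and $\mu=(\frac12,\frac12)$, and let $p_E$ be the first bin with probability $\frac12+a$. Then $\sigma^2=\frac12-2a^2$ and $\kappa\sigma^2=2a^2$, and the variance assumptions of [1] hold at every $\theta$. Every minimizer of $G_p$ has $\|\nabla G\|=\sigma\sqrt\kappa/(1+\kappa)$. This exceeds $2\sigma\kappa$ for $0<\kappa\le1/8$.

### 4.4 Optimality of the Sample Complexity

**Minimax Risk.** Take $\theta_0=0$. Let $\mathcal P(B,\sigma_*)$ consist of the laws of $z$, in any finite feature dimension, for which $F$ has a minimizer $u$ with $\|u\|\le B$ and $\sigma(u)\le\sigma_*$. Define
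$$\mathcal R_T(B,\sigma_*)=\inf_{\hat\theta}\ \sup_{\mathcal P(B,\sigma_*)}\|\nabla F(\hat\theta)\|_{\mathbb E}.$$
The infimum is over all estimators, possibly randomized, that use $T$ samples.

**Theorem 3** (Lower Bounds and the Exact Constant). *Let $lB\ge3\log k$ and $0\le\sigma_*\le l/3$.*

*(1) For every $T\ge1$,*
$$\mathcal R_T(B,\sigma_*)\ge\max\left\{\frac1{40}\min\Big\{\frac{l^2B}{T},\frac l{\sqrt T}\Big\},\ \frac{\sigma_*}{4\sqrt T}\right\}.$$
*The first term is already forced by realizable targets $q=f^u(x)$.*

*(2) If $\sigma_*>0$, then $\lim_{T\to\infty}\sqrt T\,\mathcal R_T(B,\sigma_*)=\sigma_*$. The limit is unchanged if only single-bin targets are allowed.*

The proof is in Appendix E.

**Interpretation of Theorem 3.** For $\tau<1/(40B)$, Theorems 1 and 3 show that the minimax sample complexity is
$$\Theta\!\left(\frac{l^2B}{\tau}+\frac{\sigma_*^2}{\tau^2}\right),$$
with absolute constants.

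Now fix $k,l,B$, and suppose that the return distribution is $f^u(x)$ with $\|u\|\le B$. A learner that observes this distribution needs $\Theta(\tau^{-1})$ samples. A learner that observes one bin drawn from it has the same objective, up to an additive constant, and needs $\Theta(\tau^{-2})$. The $\tau^{-2}$ lower bound also holds for the targets $p_E$.

For $\tau\ge1/(40B)$, Theorem 3 gives the lower bound $\Omega(l^2/\tau^2)$, and Theorem 2 matches it up to a factor $\log k$. A warm start by recursive regularization [7, 8] narrows this gap.

**Proposition 3** (Sample Complexity without a Norm Bound). *Suppose that $\sigma(\theta)\le\bar\sigma$ for all $\theta$ and $F(\theta_0)-\inf F\le\Delta$, with $\bar\sigma,\Delta>0$ known. For $0<\tau\le\bar\sigma$, a $\tau$-stationary point can be computed from*
$$O\!\left(\frac{\bar\sigma^2}{\tau^2}\log^3\Big(2+\frac{l^2\Delta}{\bar\sigma^2}\Big)\right)$$
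*samples. In particular, $O(l^2\tau^{-2}\log^3(2+\log k))$ samples suffice for every law of $z$ and every $\tau\le l$.*

The proof is in Appendix F. In contrast to the corresponding bound of [8], the logarithm does not grow as $\tau\to0$.

## 5 Conclusion, Limitations and Future Work

We have determined how many samples are needed to make the gradient of the categorical loss small. A well-approximated return distribution helps because it reduces the gradient noise at the solution. In the realizable case, this changes the optimal sample complexity from $\tau^{-2}$ to $\tau^{-1}$.

**Limitations and Future Work.** As in [1], the analysis covers one phase of Neural FZI with linear logits. The upper bounds use iteration (3) in place of plain SGD, and we do not claim that (3) has the uniform stability studied in [1]. The constant multiplying $l^2B/T$ is large, and we report no experiments. When a target is built from one random transition, the transition noise contributes to $\chi$. Finally, we do not know whether the factor $\log^3(2+\log k)$ in Proposition 3 can be removed.

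## Appendix A. Proof of Proposition 1

Write $f=f^\theta(x)$. The Hessian of the loss is $(\operatorname{diag}f-ff^\top)\otimes xx^\top$. For a unit vector $a$, the number $a^\top(\operatorname{diag}f-ff^\top)a$ is the variance of $a_i$ under $i\sim f$. It therefore lies between $0$ and $(\max_i a_i-\min_i a_i)^2/4\le1/2$. This proves convexity and $L$-smoothness.

Every convex $L$-smooth function $\phi$ satisfies [22, Theorem 2.1.5]
$$\|\nabla\phi(\theta)-\nabla\phi(\theta')\|^2\le L\langle\nabla\phi(\theta)-\nabla\phi(\theta'),\theta-\theta'\rangle .$$
Taking expectations gives (2).

Finally, $\|f-q\|^2\le2$ gives $\|g\|^2\le2l^2$. Smoothness gives $0\le\mathcal L_{\theta-g/L}\le\mathcal L_\theta-\|g\|^2/(2L)$, so $\|g\|^2\le l^2\mathcal L_\theta$. ∎

## Appendix B. Proof of Theorem 1

We use only (2), which implies that $\nabla F$ is monotone and $L$-Lipschitz. Fix $u$ and write $\sigma_u=\sigma(u)$. Define the estimation error, the update direction and two deterministic scales:
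$$e_t=v_t-\nabla F(\theta_t),\qquad r_t=v_t+\rho_t(\theta_t-\theta_0),$$
$$\beta_t=\|\nabla F(u)\|+\rho_t\|\theta_0-u\|,\qquad h_t^2=\frac{\sigma_u^2}{s_t}+\beta_t^2 .$$
Let $K=1+3\delta$ and $V_t=\mathbb E\|e_t\|^2+\delta(1+\delta)\,\mathbb E\|r_t\|^2$. We prove by induction that
$$\mathbb E\|r_t\|^2\le4\delta^2h_t^2,\qquad V_t\le K^2h_t^2. \tag{5}$$

At $t=0$ we have $r_0=0$. Also $\|e_0\|=\|\nabla F(\theta_0)\|\le\beta_0$, because $\rho_0\ge L$. Hence (5) holds at $t=0$.

Assume (5) at time $t$. Abbreviate $s=s_t$, $\alpha=\alpha_t$ and $h=h_t$. We will use $s\ge4/\delta^2\ge400$ and $\sigma_u^2\le sh^2$ repeatedly. Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_t$. These samples determine both $\theta_t$ and $\theta_{t+1}$. Put
$$\xi=g(\theta_t;z_{t+1})-\nabla F(\theta_t),\qquad d=g(\theta_{t+1};z_{t+1})-g(\theta_t;z_{t+1}),\qquad D=\mathbb E\|d\|^2 .$$
Then $\mathbb E_t\xi=0$, and (3) gives
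$$v_{t+1}=v_t+d+\alpha(\xi-e_t). \tag{6}$$

**(1) The gradient and the noise at time $t$.** Let $X=\nabla F(\theta_t)-\nabla F(u)$ and $Y=\rho_t(\theta_t-u)$. Then
$$X+Y=r_t-e_t-\nabla F(u)+\rho_t(\theta_0-u).$$
Monotonicity gives $\langle X,Y\rangle\ge0$, so (5) implies
$$\max\{\|X\|_{\mathbb E},\|Y\|_{\mathbb E}\}\le\|X+Y\|_{\mathbb E}\le(1+5\delta)h+\beta_t\le\tfrac52h. \tag{7}$$

The vector $\xi$ is the sum of the conditionally centered versions of $g(u;z_{t+1})$ and $g(\theta_t;z_{t+1})-g(u;z_{t+1})$. Apply (2) to the second, and use $\langle X,Y\rangle\le\|X+Y\|^2/4$ and $L/\rho_t=\delta^4s$:
$$\|\xi\|_{\mathbb E}\le\sigma_u+\Big(\frac L{\rho_t}\mathbb E\langle X,Y\rangle\Big)^{1/2}\le\sigma_u+\tfrac54\delta^2\sqrt s\,h .$$
Squaring gives
$$\mathbb E\|\xi\|^2\le\sigma_u^2+3\delta^2sh^2. \tag{8}$$

**(2) The update direction.** Set
$$\eta=\lambda\rho_{t+1}=\frac1{\delta^2(s+1)}\le\frac14,\qquad w=\alpha e_t+(\rho_t-\rho_{t+1})(\theta_t-\theta_0).$$
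By (6) and $\theta_{t+1}=\theta_t-\lambda r_t$,
$$r_{t+1}=(1-\eta)r_t-w+d+\alpha\xi .$$
We have $\rho_t-\rho_{t+1}=\rho_t/(s+1)$ and $\|\rho_t(\theta_t-\theta_0)\|_{\mathbb E}\le\|Y\|_{\mathbb E}+\beta_t\le3.5h$. Hence
$$\|w\|_{\mathbb E}\le(1.1\cdot1.3+3.5)\frac hs\le\frac{5h}s .$$
Applying (2) conditionally to $\theta_{t+1}$ and $\theta_t$ gives $\mathbb E\langle r_t,d\rangle\le-D/\delta^2$. Since $\mathbb E_t\xi=0$,
$$
\begin{aligned}
\mathbb E\|r_{t+1}\|^2&=\mathbb E\|(1-\eta)r_t-w\|^2+2(1-\eta)\mathbb E\langle r_t,d\rangle-2\mathbb E\langle w,d\rangle+\mathbb E\|d+\alpha\xi\|^2\\
&\le(1-\eta)\mathbb E\|r_t\|^2+\Big(1+\frac1\eta\Big)\mathbb E\|w\|^2-\Big(\frac3{2\delta^2}-3\Big)D+2\alpha^2\mathbb E\|\xi\|^2 .
\end{aligned}
$$
Here we bounded the first term by convexity of the squared norm. We also used $-2\langle w,d\rangle\le\|w\|^2+\|d\|^2$ and $\|d+\alpha\xi\|^2\le2\|d\|^2+2\alpha^2\|\xi\|^2$.

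Since $\delta\le1/10$, we have $3/(2\delta^2)-3\ge1/\delta^2$. The term in $w$ is at most
$$\tfrac54\delta^2(s+1)\cdot\frac{25h^2}{s^2}\le0.32\,\frac{h^2}s .$$
By (8), the term in $\xi$ is at most $2.42\,\sigma_u^2/s^2+0.08\,h^2/s$. Therefore
$$\mathbb E\|r_{t+1}\|^2\le(1-\eta)\mathbb E\|r_t\|^2-\frac D{\delta^2}+\frac{5\sigma_u^2}{2s^2}+\frac{h^2}{2s}. \tag{9}$$

**(3) The estimation error.** By (6),
$$e_{t+1}=(1-\alpha)e_t+(d-\mathbb E_td)+\alpha\xi .$$
The last two terms have conditional mean zero, and $\mathbb E\|d-\mathbb E_td\|^2\le D$. Young's inequality with parameter $\delta$, followed by (8), gives
$$\mathbb E\|e_{t+1}\|^2\le(1-\alpha)^2\mathbb E\|e_t\|^2+\Big(1+\frac1\delta\Big)D+(1+\delta)^3\Big(\frac{\sigma_u^2}{s^2}+\frac{3\delta^2h^2}s\Big). \tag{10}$$

**(4) Closing the induction.** We have $1/(s+1)\ge(1-1/s)/s$ and $\beta_{t+1}\ge(1-1/s)\beta_t$. Thus
$$h_{t+1}^2\ge\Big(1-\frac2s\Big)h^2+\frac{\sigma_u^2}{s^2}. \tag{11}$$
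From (9), (5) and $4s/(s+1)-3\ge8\delta^2$, we obtain
$$\mathbb E\|r_{t+1}\|^2\le4\delta^2h^2-\frac{4h^2}{s+1}+\frac{3h^2}s\le4\delta^2\Big(1-\frac2s\Big)h^2\le4\delta^2h_{t+1}^2 .$$
This is the first half of (5) at time $t+1$.

For the second half, add $\delta(1+\delta)$ times (9) to (10). The terms in $D$ cancel exactly. Both $(1-\alpha)^2$ and $1-\eta$ are at most $1-(2+\delta)/s$, because $(1+\delta)^2/s\le\delta$ and $\eta\ge100/(s+1)$. The coefficients of $\sigma_u^2/s^2$ and $h^2/s$ satisfy, respectively,
$$(1+\delta)^3+\tfrac52\delta(1+\delta)\le K^2,\qquad 3\delta^2(1+\delta)^3+\tfrac12\delta(1+\delta)\le0.95\,\delta .$$
Consequently, by (5), $K\ge1$ and (11),
$$V_{t+1}\le\Big(1-\frac{2+\delta}s\Big)K^2h^2+\frac{K^2\sigma_u^2}{s^2}+\frac{\delta h^2}s\le K^2h_{t+1}^2 .$$
This proves (5) for all $t$.

Finally, (7) at $t=T$ gives
$$\|\nabla F(\theta_T)-\nabla F(u)\|_{\mathbb E}\le(1+5\delta)\frac{\sigma_u}{\sqrt{s_T}}+(2+5\delta)\beta_T .$$
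Since $s_T\ge T$ and $2+5\delta\le5/2$, this implies (4). ∎

## Appendix C. Proof of Proposition 2

The gradient is affine in the target. By (1), $b=\epsilon\,\mathbb E[(p_E-\mu)\otimes x]$, which does not depend on $\theta$. Since $\mathbb E\,g(\theta^*;x,p_E)=0$, we also have $b=\epsilon\,\mathbb E\,g(\theta^*;x,\mu)$. Jensen's inequality gives the first bound. The second follows from Minkowski's inequality and
$$g(\theta^*;x,p)=(1-\epsilon)g(\theta^*;x,p_E)+\epsilon g(\theta^*;x,\mu).$$
∎

## Appendix D. Proof of Theorem 2

With $\delta=1/10$ and $C=12500$, inequality (4) reads
$$\|\nabla F(\theta_T)-\nabla F(u)\|_{\mathbb E}\le\frac{3\sigma(u)}{2\sqrt T}+\frac52\|\nabla F(u)\|+\frac{Cl^2\|\theta_0-u\|}T. \tag{12}$$

**Parts (1) and (2) with a minimizer.** Take $u=\theta^*$ for $F=G$, where $\sigma(u)=\sigma$. Take $u=\theta_p$ for $F=G_p$, where $\sigma(u)\le l\chi$. In both cases $\nabla F(u)=0$. The right side of (12) is at most $\tau$ once $T\ge2Cl^2B/\tau+9\sigma^2(u)/\tau^2$.

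**Parts (1) and (2) without a minimizer.** Let $\rho=L/(\delta^4T)$, and let $u$ minimize $F(\theta)+\frac\rho2\|\theta-\theta_0\|^2$. Then $F(u)+\frac\rho2\|u-\theta_0\|^2\le F(\theta_0)$. Since $F\ge0$,
$$\|\nabla F(u)\|=\rho\|u-\theta_0\|\le\sqrt{2\rho F(\theta_0)}=100\,l\sqrt{F(\theta_0)/T}.$$
Proposition 1 gives $\sigma^2(u)\le l^2F(u)\le l^2F(\theta_0)$. By (4) and the triangle inequality,
$$\|\nabla F(\theta_T)\|_{\mathbb E}\le\frac{3\sigma(u)}{2\sqrt T}+6\|\nabla F(u)\|\le602\,l\sqrt{F(\theta_0)/T}.$$

**Part (3).** Apply (12) with $F=G_p$ and $u=\theta^*$. By Proposition 2,
$$\nabla G_p(\theta_T)-\nabla G_p(\theta^*)=\nabla G(\theta_T),\qquad \|\nabla G_p(\theta^*)\|=\|b\|\le\sigma\sqrt\kappa,$$
and
$$\sigma(u)\le\frac{\kappa+\sqrt\kappa}{1+\kappa}\,\sigma\le\frac54\sigma\sqrt\kappa .$$
For $T\ge2Cl^2B/\tau$, it follows that
$$\|\nabla G(\theta_T)\|_{\mathbb E}\le\frac92\sigma\sqrt\kappa+\frac\tau2\le\max\{\tau,9\sigma\sqrt\kappa\}.$$
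∎

## Appendix E. Proof of Theorem 3

Let $H=\log k$, and let $\mathbf 1_j$ denote the point mass on bin $j$.

**Part (1), first term.** Let $m=2T$, let $\psi_0,\dots,\psi_m$ be orthonormal, and draw $x$ uniformly from the points
$$x_i=\frac l{\sqrt2}(\psi_0+\psi_i),\qquad 1\le i\le m .$$
Put $a=\min\{1,lB/(4\sqrt T)\}$. For independent uniform signs $\omega_1,\dots,\omega_m$, define the blocks of $u$ by
$$u_1=\frac{\sqrt2}l\Big(H\psi_0+a\sum_{i=1}^m\omega_i\psi_i\Big),\qquad u_2=\frac{\sqrt2}l\Big(H\psi_0-a\sum_{i=1}^m\omega_i\psi_i\Big),$$
and $u_j=0$ for $j>2$. Let $q=f^u(x)$. Then $u$ is a minimizer, $\sigma(u)=0$, and
$$\|u\|^2=\frac{4(H^2+a^2m)}{l^2}\le\frac49B^2+\frac12B^2\le B^2 .$$

At $x_i$ the logits are $(H+a\omega_i,H-a\omega_i,0,\dots,0)$. The target there depends only on $\omega_i$, and $q_1-q_2=c\,\omega_i$ with
$$c=\frac{2k\sinh a}{2k\cosh a+k-2}\ge\frac{2a}{2\cosh1+1}\ge0.48\,a .$$
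Project the gradient onto the orthonormal vectors $2^{-1/2}(\mathbf 1_1-\mathbf 1_2)\otimes\psi_i$ for $1\le i\le m$. This gives
$$\|\nabla F(\theta)\|^2\ge\frac{l^2}{4m^2}\sum_{i=1}^m\big(f_1^\theta(x_i)-f_2^\theta(x_i)-c\,\omega_i\big)^2 .$$
Each $x_i$ is absent from the sample with probability at least $1-T/m=1/2$. On that event, $\omega_i$ is independent of $\hat\theta$, so the $i$-th square has conditional mean at least $c^2$. Averaging over the signs gives $\mathbb E\|\nabla F(\hat\theta)\|^2\ge l^2c^2/(16T)$. Hence
$$\mathcal R_T\ge\frac{0.12\,la}{\sqrt T}\ge\frac1{40}\min\Big\{\frac{l^2B}T,\frac l{\sqrt T}\Big\}.$$

**Part (1), second term.** We use Le Cam's two-point method. Take the scalar feature $x=l$. Let $\bar p$ be the softmax of $(H,H,0,\dots,0)$, so that $\bar p_1=\bar p_2\ge1/3$. Set $c=\sigma_*/(\sqrt2\,l)\le1/3$ and $a=1/(2\sqrt T)$. Under the law $P_\pm$, let
$$q=\bar p+\omega c(\mathbf 1_1-\mathbf 1_2),$$
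where $\omega$ is a random sign with mean $\pm a$, drawn afresh for each sample.

The gradient variance is at most $2c^2l^2=\sigma_*^2$. The mean target is the softmax of
$$\big(H+\log(1\pm ac/\bar p_1),\ H+\log(1\mp ac/\bar p_1),\ 0,\dots,0\big).$$
Since $ac/\bar p_1\le1/2$, there is a minimizer of norm at most $2\sqrt2H/l\le B$. Thus both laws belong to $\mathcal P(B,\sigma_*)$.

The two population gradients differ by a constant vector of norm $2a\sigma_*$. Therefore $\|\nabla F_+(\theta)\|^2+\|\nabla F_-(\theta)\|^2\ge2a^2\sigma_*^2$ for every $\theta$. The Kullback–Leibler divergence between the two $T$-sample laws is at most
$$Ta\log\frac{1+a}{1-a}\le\frac{2Ta^2}{1-a^2}\le\frac23 .$$
By Pinsker's inequality, their total variation distance is at most $1/\sqrt3$. Integrating the pointwise bound against the minimum of the two laws gives
$$\mathcal R_T^2\ge\Big(1-\frac1{\sqrt3}\Big)a^2\sigma_*^2\ge\frac{\sigma_*^2}{16T}.$$

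**Part (2).** Theorem 1 gives $\limsup_T\sqrt T\,\mathcal R_T\le(1+5\delta)\sigma_*$ for every $\delta\in(0,1/10]$. It remains to prove the lower bound with single-bin targets. We use the classical least favorable prior for a multinomial distribution [23].

Take the scalar feature $x=\sigma_*/\sqrt{1-1/k}\le l$, and let $q=\mathbf 1_j$ with probability $\pi_j$. This describes one bin sampled from a return distribution $\pi$. It also describes the targets $p_E$ when $k$ states share this feature and state $j$ has its return in bin $j$. We have
$$\nabla F(\theta)=x\,(f^\theta(x)-\pi),\qquad \sigma^2(\theta)=x^2(1-\|\pi\|^2)\le\sigma_*^2 .$$

Let $\Gamma_1,\dots,\Gamma_k$ be independent Gamma variables with shape $a=\sqrt T/k$ and scale one. Set $\pi_j=\Gamma_j/\sum_i\Gamma_i$, so that $\pi$ has a Dirichlet law. Given the bin counts $N_j$, the posterior mean of $\pi_j$ is $(N_j+a)/(T+\sqrt T)$. For every $\pi$, the mean squared error of this estimator is
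$$\frac{T(1-\|\pi\|^2)+T(\|\pi\|^2-1/k)}{(T+\sqrt T)^2}=\frac{1-1/k}{(\sqrt T+1)^2}.$$
The posterior mean minimizes the Bayes risk. Hence every estimator satisfies $\mathbb E\|\nabla F(\hat\theta)\|^2\ge\sigma_*^2/(\sqrt T+1)^2$ on average over the prior.

It remains to enforce the norm bound. The parameter with entries $u_j=x^{-1}\log(\Gamma_j/a)$ is a minimizer. Its norm is at most $B$ unless $|\log(\Gamma_j/a)|>xB/\sqrt k$ for some $j$. By Chernoff's bound, that event has probability at most $2ke^{-c'a}=o(1/T)$, where $c'>0$ does not depend on $T$. Since $\|\nabla F\|^2\le2l^2$ always, discarding the event gives
$$\mathcal R_T^2\ge\frac{\sigma_*^2}{(\sqrt T+1)^2}-o(1/T).$$
∎

## Appendix F. Proof of Proposition 3

We run recursive regularization [7, 8] only until Theorem 1 can finish. Let $J$ be the least nonnegative integer with $2^J\ge L\Delta/\bar\sigma^2$, and set
$$\nu_j=\frac{2^j\tau^2}\Delta,\qquad N=\Big\lceil\frac{(J+1)^2\bar\sigma^2}{\tau^2}\Big\rceil,\qquad T=\Big\lceil\frac{\bar\sigma^2}{\tau^2}\Big\rceil .$$
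Let $\Phi_0=F+\frac{\nu_0}2\|\cdot-\theta_0\|^2$. For $j=0,\dots,J$, let $u_j$ minimize $\Phi_j$. Let $y_j$ minimize the same function with $F$ replaced by the average loss on $N$ fresh samples. Then put $\Phi_{j+1}=\Phi_j+\frac{\nu_j}2\|\cdot-y_j\|^2$. The algorithm computes only the points $y_j$.

The quadratic part of $\Phi_j$ has Hessian $\nu_jI$, so the empirical objective is $\nu_j$-strongly convex. Its gradient at $u_j$ is an average of $N$ conditionally independent centered vectors. Hence
$$\nu_j\|y_j-u_j\|_{\mathbb E}\le\frac{\bar\sigma}{\sqrt N}\le\frac\tau{J+1}. \tag{13}$$
Computing $\nabla\Phi_{j+1}(u_{j+1})-\nabla\Phi_{j+1}(u_j)$ in two ways gives
$$\big(\nabla F(u_{j+1})-\nabla F(u_j)\big)+\nu_{j+1}(u_{j+1}-u_j)=\nu_j(y_j-u_j).$$
The two terms on the left have nonnegative inner product, so $\|\nabla F(u_{j+1})-\nabla F(u_j)\|\le\nu_j\|y_j-u_j\|$. Also,
$$\|\nabla F(u_0)\|=\nu_0\|u_0-\theta_0\|\le\sqrt{2\nu_0\Delta}=\sqrt2\,\tau .$$
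Summing over $j$ and using (13) gives $\|\nabla F(u_J)\|_{\mathbb E}\le3\tau$.

Now run (3) from $y_J$ with $\delta=1/10$ on $T$ fresh samples. The choice of $J$ ensures $L/T\le\nu_J$. Apply Theorem 1 conditionally with $u=u_J$, and then Minkowski's inequality:
$$\|\nabla F(\theta_T)\|_{\mathbb E}\le\frac{3\bar\sigma}{2\sqrt T}+\frac72\|\nabla F(u_J)\|_{\mathbb E}+\frac{5\nu_J}{2\delta^4}\|y_J-u_J\|_{\mathbb E}=O(\tau).$$
The procedure uses $(J+1)N+T=O((J+1)^3\bar\sigma^2/\tau^2)$ samples. Dividing $\tau$ by an absolute constant proves the first claim. The second follows by taking $\theta_0=0$, $\Delta=\log k$ and $\bar\sigma^2=2l^2$. ∎
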